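\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\act}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distributed Tracking of Equilibrium in\\ Slowly Fading Parallel Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium of the power allocation game on a parallel multiple access channel can jump even when the gains vary smoothly. We ask how closely a distributed policy can follow it when each log-gain changes by at most $\nu$ per round. In the worst case, every causal policy has equilibrium error $\Omega(\nu)$, iterative water-filling has error $\Omega(\sqrt\nu)$, and constant-step replicator learning loses more than half of the capacity however small $\nu$ is. We construct a projected gradient policy whose error, for small $\nu$, is $O(\nu\log(1/\nu))$ in every round after the first $O(\log(1/\nu))$. In static channels, a variant reaches error $\eps$ in $O(\log(1/\eps))$ rounds.

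The constants are polynomial in the number of users and in the ratio of the total to the smallest bandwidth. They do not depend on the gains, the noise levels or the power budgets, and no genericity is assumed. The users need a common clock, bounds on the network's size and on $\nu$, and exact feedback of their own gains and of the total power received on their channels.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} wireless network has to learn its operating point while its channels change. A distributed power allocation policy should therefore be judged on two questions: \emph{a})~whether it reaches equilibrium within a time that can be guaranteed before the channel is known; and \emph{b})~whether it stays near equilibrium as the channel fades.

For the parallel multiple access channel (PMAC), Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML} showed that the static game almost surely has a unique equilibrium and that the replicator dynamics approach it exponentially fast. Their exponent depends on the gains. For temporally uncorrelated fading, they proved convergence to the equilibrium of an averaged game. For correlated fading, they reported simulations of the Jakes model in which the users follow the instantaneous equilibrium with a short delay, but they gave no theorem.

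The obstacle to both questions is the degeneracy of the game's potential. Users can trade power around a cycle of channels with almost no effect on the received signal. When the gains around the cycle are nearly balanced, the incentive to trade is arbitrarily weak, although the trade required is large. When the balance tips, the equilibrium jumps. A randomly drawn static channel avoids exact balance, but a fading channel passes through it. For this reason the tracking results available for strongly monotone games \cite{DMSV}, or for market dynamics that contract at a fixed rate \cite{CHN}, do not apply.

The static problem has also been studied in economic form, since the noiseless PMAC is the Eisenberg--Gale program of a linear Fisher market \cite{EG}. There, proportional response needs $O(1/\eps)$ rounds \cite{BDX} and accelerated price adjustment needs $\tilde O(1/\sqrt\eps)$ \cite{CJS}. Projected gradient converges linearly at a rate governed by a Hoffman constant of the valuations \cite{GK}. Strongly polynomial algorithms exist, but they are centralized \cite{Orlin}. Closest in spirit to our static result is the first-order method of Cole, Hertrich, Tao and V\'egh \cite{CHTV}, which solves linear programs in a number of steps polynomial in the dimension, the circuit imbalance of the constraint matrix, and the logarithms of the data and the accuracy. It uses a central outer loop that fixes variables. Moreover, the matrix of our problem contains the gains, and its circuit imbalance is unbounded.

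In this paper we answer both questions for the PMAC. Each user freezes most of its power allocation, adapts the remaining fraction by projected gradient steps, and doubles that fraction at regular intervals. If the log-gains drift by at most $\nu$ per round and $\nu$ is small, this policy keeps the network within $O(\nu\log(1/\nu))$ of the current equilibrium conditions in every round after a short transient, including the rounds in which the equilibrium jumps (Theorem~\ref{thm:track}). The dependence on $\nu$ is optimal up to the logarithm, and neither replicator learning nor iterative water-filling \cite{YRBC} comes close to it (Proposition~\ref{prop:lower}). In static channels we obtain exponential convergence with one exponent for all gains (Theorem~\ref{thm:static}).

These results assume synchronous updates and exact local feedback. Their constants are polynomials in the network's size, of large degree, so they establish scaling laws and do not supply practical parameter values.

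\paragraph*{Notational Conventions}
Users are indexed by $k$ and channels by $\alpha,\beta$. A link is a pair $(k,\alpha)$ for which user $k$ can access channel $\alpha$, and $\supp p$ is the set of links with $p_{k\alpha}>0$. Products and quotients of vectors are taken componentwise.

\section{System Model}

There are $K$ users and $A$ orthogonal channels. User $k$ can access a nonempty set $\act_k$ of channels, and every channel is accessible to some user. We absorb the power budgets into the gains $g_{k\alpha}>0$, so the allocation $p_k$ lies in the unit simplex $\Delta_k\subset\R^{\act_k}$, and we put $\Delta=\prod_k\Delta_k$. The bandwidths are scaled so that $\min_\alpha b_\alpha=1$, and $B=\sum_\alpha b_\alpha$. The \emph{size} of the network is an integer
\[
n\ge K+B
\]
known to the users. For equal bandwidths one may take $n=K+A$.

\subsection{Static Channels}

With noise level $\sigma_\alpha^2$, the power received on channel $\alpha$ is $y_\alpha(p)=\sigma_\alpha^2+\sum_kg_{k\alpha}p_{k\alpha}$. As in \cite{MBML}, the payoff of user $k$ is its rate under single-user decoding. This rate and its marginal utilities are
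\begin{equation}
u_k(p)=\sum_{\alpha\in\act_k}b_\alpha\log\frac{y_\alpha(p)}{y_\alpha(p)-g_{k\alpha}p_{k\alpha}},
\qquad
v_{k\alpha}(p)=\frac{\partial u_k}{\partial p_{k\alpha}}=\frac{b_\alpha g_{k\alpha}}{y_\alpha(p)}.
\end{equation}
The vector $v$ is also the gradient of the concave function $I(p)=\sum_\alpha b_\alpha\log(y_\alpha(p)/\sigma_\alpha^2)$. The Nash equilibria are the maximizers of $I$ on $\Delta$, and the maximum is the sum capacity. All equilibria have the same received powers $y^*$.

In statements that do not mention rates we also allow $\sigma_\alpha^2=0$. An equilibrium then means a maximizer of $\sum_\alpha b_\alpha\log y_\alpha$.

\subsection{Fading Channels}

Time is divided into rounds $t=0,1,\dotsc$. The gains have \emph{drift at most $\nu$} if
\begin{equation}
|\log g_{k\alpha}(t+1)-\log g_{k\alpha}(t)|\le\nu\quad\text{for all links and all }t.
\end{equation}
They are otherwise arbitrary and need not stay in a bounded range. In round $t$, user $k$ transmits $p_k(t)$. It then observes $g_{k\alpha}(t)$ and the received power $y_\alpha$ for each $\alpha\in\act_k$. This is the information used by iterative water-filling.

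\section{Equilibrium Analysis}

Euclidean distance to equilibrium is not a suitable tracking error. To see why, take two users and two channels with $b_\alpha=\sigma_\alpha^2=1$ and
\begin{equation}\label{eq:example}
g_{11}=g_{22}=e^\gamma,\qquad g_{12}=g_{21}=1 .
\end{equation}
Put $s_k=p_{kk}$. The equilibrium is $s=(1,1)$ for $\gamma>0$ and $s=(0,0)$ for $\gamma<0$. No causal policy can stay close to it while $\gamma$ changes sign unpredictably. We measure instead the violation of the water-filling conditions.

\begin{definition}
The \emph{equilibrium gap} of $p\in\Delta$ is
\[
\gap(p)=\max\Big\{\log\frac{v_{k\beta}(p)}{v_{k\alpha}(p)}:\ p_{k\alpha}>0,\ \beta\in\act_k\Big\},
\]
with $\gap(p)=\infty$ if some $y_\alpha(p)=0$. We write $\gap_t$ for the gap under the gains of round $t$.
\end{definition}

The gap vanishes exactly at equilibria. It counts every link that carries power, however little, and it treats weak and strong users alike.

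\begin{proposition}\label{prop:gap}
If $\gap(p)\le\eps$, then $|\log(y_\alpha(p)/y^*_\alpha)|\le2A\eps$ for all $\alpha$. If also the noise levels are positive, then $I(p)$ is at least $e^{-\eps}$ times the sum capacity, and each user obtains at least $e^{-\eps}$ times the rate of its best response.
\end{proposition}

\begin{IEEEproof}
The first claim is Lemma~\ref{lem:cut}(c) in Appendix~\ref{app:tools}. Since $I$ is concave and $I(0)=0$, we have $\ip{v(p)}p\le I(p)$. Hence, for every $p'\in\Delta$,
\[
I(p')\le I(p)+\ip{v(p)}{p'-p}\le I(p)+(e^\eps-1)\ip{v(p)}p\le e^\eps I(p).
\]
The same argument applies to $u_k$ as a function of $p_k$.
\end{IEEEproof}

\section{Learning Dynamics and Convergence to Equilibrium}

We begin with the limits on tracking. Recall that the discrete replicator scheme of \cite{MBML} with step $\delta$ is $p_{k\alpha}\leftarrow p_{k\alpha}(1+\delta(v_{k\alpha}-\ip{v_k}{p_k}))$.

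\begin{proposition}\label{prop:lower}
For every sufficiently small $\nu>0$, each of the following holds for some gain process of drift at most $\nu$, with two channels, at most two users, and $b_\alpha=\sigma_\alpha^2=1$.
\begin{enumerate}
\item[(a)] Every causal policy, even a centralized one, has gap at least $\nu/4$ with probability at least $1/2$ in every odd round.
\item[(b)] The replicator scheme, with any constant step $\delta\in(0,1]$ and any interior start, attains less than half of the capacity infinitely often.
\item[(c)] Iterative water-filling, alternating or simultaneous, has gap $\Omega(\sqrt\nu)$ infinitely often.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Take one user with $g_2=1$. Let $g_1=1$ in even rounds and $g_1=e^{\pm\nu}$, with independent fair signs, in odd rounds. For fixed $p$, the two signs give values of $\log(v_1/v_2)$ that differ by at least $\nu/2$. If both channels are used, one sign therefore gives gap at least $\nu/4$. If only one is used, one sign gives gap at least $\log2$.

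(b) Take one user with $g_1=1$. Let $g_2\in[1/4,4]$ be periodic, reach $4$ in each period, and equal $1/4$ during at least $99.5\%$ of the period. This is compatible with any drift bound. One step multiplies $p_2/p_1$ by $1+\delta D/(1-\delta p_2D)$, where $D=v_2-v_1$. This factor is always at most $1+20\delta$, because $D\le4$ and $p_2D\le4/5$. When $g_2=1/4$ we have $-1\le D\le-1/4$, and the factor is at most $1-\delta/8$. Hence $p_2\to0$ and the rate tends to $\log2$. The capacity is at least $\log5$ whenever $g_2=4$.

(c) In \eqref{eq:example}, let $\gamma$ be a symmetric triangular wave on $\nu\mathbb Z$ with slope $\pm\nu$ and amplitude between $1/2$ and $1$. The best response to $s$ is $1-e^{-\gamma}+s\cosh\gamma$, clipped to $[0,1]$. It is at most $\max\{0,s+\sinh\gamma\}$. Each negative half-period thus ends with $s_1=s_2=0$. After $m=\lfloor1/(2\sqrt\nu)\rfloor$ further rounds, $\gamma=m\nu$ and $s_1,s_2\le2\nu m^2\le1/2$. By concavity of the logarithm, $I(p)\le2\log(2+(e^\gamma-1)/2)$. This falls short of the capacity $2\log(1+e^\gamma)$ by at least $\tanh(\gamma/2)$. Now apply Proposition~\ref{prop:gap}.
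\end{IEEEproof}

\subsection{The Doubling Policy}

In \eqref{eq:example}, an incentive of size $\gamma$ moves only $O(\gamma)$ power per round. That is enough to carry out the whole trade on a fraction $\gamma$ of the budget. The policy below finds the trade on this small scale and then enlarges it, correcting its errors as they become visible.

User $k$ stores two allocations $x_k,z_k\in\Delta_k$. In a \emph{calibration} round it also records, before updating, the scale $\mu_k=\max_\alpha v_{k\alpha}$ and the floors $\underline y_\alpha=y_\alpha/(2n)$. Let $\eta=1/(16n^3)$, and let $\Pi_k$ be the Euclidean projection onto $\Delta_k$.

A \emph{frame} with fraction $\theta\in(0,1]$ consists of $N$ rounds. In each of them the user transmits $p_k$ and updates $z_k$ by
\begin{equation}\label{eq:policy}
p_k=(1-\theta)x_k+\theta z_k,\qquad
z_k\leftarrow\Pi_k\Big(z_k+\frac{\eta}{\theta\mu_k^2}\,\hat v_k\Big),\qquad
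\hat v_{k\alpha}=\frac{b_\alpha g_{k\alpha}}{\max\{y_\alpha,\underline y_\alpha\}}.
\end{equation}
At the end of the frame it sets $x_k\leftarrow(1-\theta)x_k+\theta z_k$.

\begin{definition}
A \emph{sweep} of depth $L$ is a \emph{ramp} of frames with $\theta=2^{-L},2^{-L+1},\dotsc,1$, followed by a \emph{plateau} of $L$ frames with $\theta=1$. A \emph{cycle} consists of $W$ sweeps.

The \emph{doubling policy} starts with $x_k=z_k$ uniform, runs a start-up phase of $J$ frames with $\theta=1$, and then runs cycles forever. It calibrates in the first round of the start-up phase and of each cycle.
\end{definition}

The schedule is fixed in advance, and each user stores a constant number of values per link. Optimizing over a contracted set $(1-\theta)x+\theta\Delta$ is the contracting-point step of Doikov and Nesterov \cite{DN}, who let $\theta$ decrease to obtain sublinear rates. Modifying the logarithm below a floor, in order to make the objective smooth, follows \cite{GK}.

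\subsection{Fading Channels}

Our main result is the following (see Appendices~\ref{app:tools}--\ref{app:main} for the proof).

\begin{theorem}\label{thm:track}
There are an absolute constant $c$ and integers $N,W,J\le n^c$, depending only on $n$, with the following property. Consider any network of size $n$, any gains with drift at most $\nu\ge0$, and any depth $L$ such that $2^{-L}+L\nu\le n^{-c}$. Then the doubling policy satisfies
\begin{equation}
\gap_t(p(t))\le n^c\,(2^{-L}+L\nu)\qquad\text{for every }t\ge n^cL .
\end{equation}
In particular, if $\nu>0$ is below a fixed inverse polynomial in $n$, the depth $L=\lceil\log_2(1/\nu)\rceil$ gives gap $O(n^c\nu\log(1/\nu))$ in every round after the first $O(n^c\log(1/\nu))$.
\end{theorem}

\begin{remark}
An exact equilibrium that is $m$ rounds out of date has gap at most $4m\nu$. The theorem thus gives the users the guarantee of a central controller with complete channel information and a delay of $O(n^c\log(1/\nu))$ rounds.
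\end{remark}

\begin{corollary}
Let $g_{k\alpha}(t)=|h_{k\alpha}(t\varrho)|^2$, where $\varrho$ is the update period and the coefficients $h_{k\alpha}$ are continuously differentiable and nonzero on a compact time window. Take $L=\lceil\log_2(1/\varrho)\rceil$. As $\varrho\to0$, the gap is $O(\varrho\log(1/\varrho))$ in all rounds of the window except the first $O(\log(1/\varrho))$. The constants depend on $n$ and on the paths $h_{k\alpha}$.
\end{corollary}

\begin{IEEEproof}
The log-gains are Lipschitz on the window, so $\nu=O(\varrho)$.
\end{IEEEproof}

This covers the Jakes model almost surely. A band-limited circular complex Gaussian process has smooth paths, and these avoid the origin with probability one \cite[Ch.~6]{AW}.

\subsection{Static Channels}

In \eqref{eq:example} with a small constant $\gamma>0$, the replicator dynamics started from the uniform profile move at speed $O(\gamma)$. Their convergence exponent therefore has no positive lower bound over all gains. The exponent of the doubling policy does.

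\begin{theorem}\label{thm:static}
Let the gains be constant, and run the doubling policy with depth $2^m\lceil c\log_2n\rceil$ in cycle $m=0,1,\dotsc$. There is an absolute constant $c'$ such that, for every network of size $n$ and every $\eps\in(0,1/2]$,
\[
\gap(p(t))\le\eps\qquad\text{for every }t\ge n^{c'}\log(1/\eps).
\]
Moreover, the distance from $p(t)$ to the set of equilibria is $O(e^{-t/n^{c'}})$, where only the prefactor depends on the channel.
\end{theorem}

\begin{remark}
For $\sigma=0$, regard the channels as buyers with budgets $b_\alpha$ and the users as sellers of goods. Theorem~\ref{thm:static} then gives decentralized dynamics for linear Fisher markets whose linear rate is independent of the valuations. The rate does depend polynomially on the ratio of the budgets.
\end{remark}

\section{Conclusions and Future Directions}

The jumps of the PMAC equilibrium do not prevent distributed tracking. With synchronous updates and exact local feedback, the best worst-case gap in a network of fixed size lies between $\Omega(\nu)$ and $O(\nu\log(1/\nu))$ as $\nu\to0$, uniformly over the gains.

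We do not know whether a gradient policy can remove the logarithm, or whether the dependence on the bandwidth ratio is necessary. It would also be useful to reduce the exponent $c$ and to allow asynchronous updates. The multi-antenna channel needs a different argument, since ours relies on flows and cuts in the graph of links.

\appendices

\section{Auxiliary Estimates}\label{app:tools}

Throughout the appendices, $C$ denotes a quantity bounded by a fixed polynomial in $n$ and \emph{independent of $N$}. The symbol $C_N$ denotes a quantity bounded by a fixed polynomial in $n$ and $N$. Both may change from line to line. Neither depends on $L$, $W$, $J$ or the channel.

\subsection{Normalization and Cuts}

Fix one cycle, or the start-up phase. The gains of its first round are the \emph{reference gains}, and quantities without a time index refer to them. Let $\omega$ be $\nu$ times the length of this period; we will always have $\omega\le1/10$. For fixed $p$, passing to the gains of any round of the period, or of the next round after it, changes $\log y$ by at most $\omega$ and the gap by at most $4\omega$.

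Let $q$ be an equilibrium for the reference gains, and set
\[
\lambda_k=\max_\alpha v_{k\alpha}(q),\qquad r_{k\alpha}=\log\big(\lambda_k/v_{k\alpha}(q)\big)\ge0 .
\]
Then $r=0$ on $\supp q$. \emph{From now on all allocations of user $k$ are multiplied by $\lambda_k$}, so that $\Delta=\{p\ge0:\sum_\alpha p_{k\alpha}=\lambda_k\text{ for all }k\}$. In these units,
\[
d_\alpha:=\sum_kq_{k\alpha}=b_\alpha(1-\sigma^2_\alpha/y_\alpha^*)\le b_\alpha,\qquad \sum_k\lambda_k=\sum_\alpha d_\alpha\le B.
\]
Define the relative error in received power, its logarithmic version, and the excess flow by
\[
\pi_\alpha(p)=y_\alpha(p)/y^*_\alpha-1,\qquad \ell_\alpha(p)=\log(1+\pi_\alpha(p)),\qquad \chi_\alpha(p)=\sum_kp_{k\alpha}-d_\alpha .
\]
Then $b_\alpha\pi_\alpha(p)=\sum_ke^{-r_{k\alpha}}p_{k\alpha}-d_\alpha$ and $v_{k\alpha}(p)=\lambda_ke^{-r_{k\alpha}-\ell_\alpha(p)}$. On $\Delta$ it follows that
\begin{equation}\label{eq:basic}
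0\le1+\pi_\alpha\le B,\qquad \sum_\alpha\chi_\alpha=0,\qquad b\pi\le\chi,\qquad \|\chi(p)-b\pi(p)\|_1\le\ip rp .
\end{equation}

Call $z\in\Delta$ \emph{$\eps$-consistent} with a vector $\ell\in\R^A$ if
\[
z_{k\alpha}>0\ \Longrightarrow\ r_{k\alpha}+\ell_\alpha\le r_{k\beta}+\ell_\beta+\eps\quad\text{for all }\beta\in\act_k .
\]
Thus $\gap(p)\le\eps$ means that $p$ is $\eps$-consistent with $\ell(p)$. In particular,
\begin{equation}\label{eq:gapbound}
\gap(p)\le\max_{\supp p}r+2\|\ell(p)\|_\infty .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $z$ be $\eps$-consistent with $\ell$.
\begin{enumerate}
\item[(a)] On $\supp z$ we have $r\le\eps+\max\ell-\min\ell$. Also $\ip rz\le B\eps-\ip\ell{\chi(z)}$.
\item[(b)] If $\ell_\alpha>\ell_\beta+\eps$ for all $\alpha\in S$ and $\beta\notin S$, then $\sum_{\alpha\in S}\chi_\alpha(z)\le0$.
\item[(c)] If $\ell\ge\ell(z)$, then $\min\ell\ge-2A\eps$. If $\ell=\ell(z)$, then also $\max\ell\le A\eps$, and $r\le4A\eps$ on $\supp z$.
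\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Whenever $z_{k\alpha}>0$ and $q_{k\beta}>0$, consistency gives
\begin{equation}\label{eq:pair}
r_{k\alpha}+\ell_\alpha\le\ell_\beta+\eps .
\end{equation}
This proves the first part of (a). For the second, multiply by $z_{k\alpha}q_{k\beta}/\lambda_k$ and sum.

In (b), inequality \eqref{eq:pair} shows that a user who uses $S$ in $z$ puts all of $q_k$ on $S$. So $\sum_{\alpha\in S}z_{k\alpha}\le\sum_{\alpha\in S}q_{k\alpha}$ for every $k$.

For (c), sort the channels by $\ell$. Let $S$ consist of those reached from the minimum by consecutive steps of size at most $\eps$. On $S$, the vector $\ell$ varies by at most $(A-1)\eps$. By \eqref{eq:pair}, a user who uses $S$ in $q$ puts all of $z_k$ on links into $S$ with $r\le A\eps$. Since $d\le b$,
\[
\sum_{\alpha\in S}b_\alpha(1+\pi_\alpha(z))\ge\sum_{\alpha\in S}(b_\alpha-d_\alpha)+e^{-A\eps}\sum_{\alpha\in S}d_\alpha\ge e^{-A\eps}\sum_{\alpha\in S}b_\alpha .
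\]
Some $\alpha\in S$ therefore has $\ell_\alpha\ge\ell_\alpha(z)\ge-A\eps$, and so $\min\ell\ge-2A\eps$.

If $\ell=\ell(z)$, build $S$ from the maximum instead. By (b) and \eqref{eq:basic}, some $\alpha\in S$ has $\pi_\alpha(z)\le0$. Hence $\max\ell\le A\eps$, and the bound on $r$ follows from (a).
\end{IEEEproof}

For $z\in\Delta$, let
\[
\kappa(z)=\min\{\|\chi(z')\|_1:\ z'\in\Delta,\ \supp z'\subseteq\supp z\}.
\]
This is the excess that cannot be removed without using a new link. The counting argument in part (b) of the next lemma is due to Goemans; see \cite{Radzik}.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] For $z,w\in\Delta$ there is a vector $h$, with zero sum at every user and every channel, such that $z+h$ and $w-h$ lie in $\Delta$ and are supported in $\supp z\cup\supp w$, and
$\|w-h-z\|_1\le n\|\chi(w)-\chi(z)\|_1$.
\item[(b)] The positive values of $\kappa$ lie in at most $C$ intervals of the form $[2^i,2^{i+1})$, $i\in\mathbb Z$.
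\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) View $w-z$ as a flow on the bipartite graph of links. Decompose it into simple paths and cycles that agree with it in sign on every link \cite[Ch.~3]{AMO}, and let $h$ be the sum of the cycles. The paths have at most $n$ links each, and their total value is $\frac12\|\chi(w)-\chi(z)\|_1$. Each coordinate of $z+h$ and of $w-h$ lies between those of $z$ and $w$.

(b) By the max-flow min-cut theorem,
\[
\kappa(z)=2\max_U\Big(\sum_{k\in U}\lambda_k-\sum_{\alpha\in S(U)}d_\alpha\Big),
\]
where $U$ ranges over sets of users and $S(U)$ is the set of channels they use in $z$. Take $s$ positive values of $\kappa/2$, each at most half of the previous one. Their $2^s$ subset sums are distinct. Each sum is a combination of the at most $n$ numbers $\lambda_k,-d_\alpha$ with coefficients in $\{0,\dotsc,s\}$. So $2^s\le(s+1)^n$ and $s=O(n\log n)$. Choosing one value from every second occupied interval proves the claim.
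\end{IEEEproof}

\subsection{Projected Gradient Steps}

For a differentiable convex function $H$ on a Euclidean space, write $D_H(p,w)=H(p)-H(w)-\ip{\nabla H(w)}{p-w}$. For a closed convex set $X$ with normal cones $\mathcal N_X$, the \emph{residual} $R(p)$ of $p\in X$ is the least norm of an element of $\nabla H(p)+\mathcal N_X(p)$.

The next lemma is a version of the tight analysis of gradient methods (cf.\ \cite{TV}). We include a proof because we need the coefficient of $R(w)^2$ to be exactly one.

\begin{lemma}\label{lem:pg}
Let $\nabla H$ be $(1/\eta)$-Lipschitz with $\eta\le1$. Let $p_0\in X$ and $p_i=\Pi_X(p_{i-1}-\eta\nabla H(p_{i-1}))$. Then $R(p_i)\le\|p_i-p_{i-1}\|/\eta\le R(p_{i-1})$, and for all $w\in X$ and $m\ge1$,
\begin{equation}\label{eq:pg}
R(p_m)^2+\frac2{m\eta}D_H(p_m,w)\le R(w)^2+\frac{\|p_0-w\|^2}{(m\eta)^2}.
\end{equation}
If each gradient is evaluated with an error of norm at most $\epsilon$, then the $m$-th iterate moves by at most $m\epsilon$, and these bounds on $R(p_m)$ hold with $R(p_m)$ replaced by $(R-5m\epsilon)_+$, where $R$ is the residual of the perturbed iterate.
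\end{lemma}

\begin{IEEEproof}
Put $u_i=(p_{i-1}-p_i)/\eta$, $h_i=\nabla H(p_{i-1})-\nabla H(p_i)$ and $s_i=u_i-h_i$. Then $s_i\in\nabla H(p_i)+\mathcal N_X(p_i)$. For any $s\in\nabla H(p_{i-1})+\mathcal N_X(p_{i-1})$ we have $p_{i-1}=\Pi_X(p_{i-1}-\eta\nabla H(p_{i-1})+\eta s)$. Since $\Pi_X$ is nonexpansive, $\|u_i\|\le R(p_{i-1})$.

By smoothness and convexity, $D_H(p_i,p_{i-1})$ and $D_H(p_{i-1},p_i)$ are each at least $\eta\|h_i\|^2/2$. Their sum is $\eta\ip{h_i}{u_i}$. Hence
\[
\|s_i\|^2\le\ip{s_i}{u_i},\qquad D_H(p_i,p_{i-1})\le\tfrac\eta2(\|u_i\|^2-\|s_i\|^2).
\]
So $R(p_i)\le\|s_i\|\le\|u_i\|$, and $\|s_i\|$ is nonincreasing. Convexity also gives
\begin{align*}
H(p_i)-H(p_{i-1})&\le-\eta\ip{s_i}{u_i}\le-\eta\|s_i\|^2,\\
H(p_i)-H(w)&\le\ip{u_i}{p_i-w}+D_H(p_i,p_{i-1})\le\frac{\|p_{i-1}-w\|^2-\|p_i-w\|^2}{2\eta}-\frac\eta2\|s_i\|^2 .
\end{align*}
Add $i-1$ times the first line to the second and sum over $i\le m$:
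\[
m\big(H(p_m)-H(w)\big)+\frac{\eta m^2}2\|s_m\|^2+\frac{\|p_m-w\|^2}{2\eta}\le\frac{\|p_0-w\|^2}{2\eta}.
\]
Now use $H(p_m)-H(w)\ge D_H(p_m,w)-R(w)\|p_m-w\|$ and complete the square in $\|p_m-w\|$. This proves \eqref{eq:pg} with $\|s_m\|$ in place of $R(p_m)$.

The exact update is nonexpansive, so errors displace $p_i$ by at most $i\eta\epsilon$. Form $s_m$ from the perturbed iterates and the perturbed gradient at step $m$. It certifies the residual of the perturbed iterate, and it differs from the exact $s_m$ by at most $4m\epsilon+\epsilon$.
\end{IEEEproof}

\subsection{The Policy as a Gradient Method}

Call a calibration \emph{sound} if the profile transmitted in that round has $1+\pi_\alpha\ge1/n$ for all $\alpha$. This holds for the uniform profile, since there $y\ge y^*/A$. By Lemma~\ref{lem:cut}(c), it also holds for any profile with gap at most $1/(4A)$. We assume soundness from now on. With \eqref{eq:basic}, it gives
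\[
1/n\le\mu_k/\lambda_k\le n,\qquad 1/(2n^2)\le\underline y_\alpha/y_\alpha^*\le1/2 .
\]
We use the norm $\|h\|^2=\sum_k(\mu_k/\lambda_k)^2\|h_k\|_2^2$ for allocations and its dual $\|\cdot\|_*$ for gradients. Both are equivalent to the $\ell_1$ and $\ell_\infty$ norms up to a factor $C$. For $\zeta\in\R^A$ we put $|\zeta|^2=\sum_\alpha b_\alpha\zeta_\alpha^2$.

Let $y^t(p)$ be the received powers under the gains of round $t$. Put $\pi^t=y^t/y^*-1$ and $a^t_{k\alpha}=e^{-r_{k\alpha}}g_{k\alpha}(t)/g_{k\alpha}$. Define the convex function
\[
H_t(p)=\sum_\alpha b_\alpha F_\alpha(y^t_\alpha(p)),\qquad F_\alpha'(y)=-1/\max\{y,\underline y_\alpha\}\quad(y\in\R).
\]
Since $b_\alpha g_{k\alpha}(t)/\underline y_\alpha\le4n\mu_k$, its second derivative in a direction $h$ is almost everywhere at most
\[
\sum_\alpha\Big(\sum_k4n\frac{\mu_k}{\lambda_k}|h_{k\alpha}|\Big)^2\le16n^3\|h\|^2=\|h\|^2/\eta .
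\]
In terms of $p$, the update \eqref{eq:policy} is exactly a projected gradient step of size $\eta$ for $H_t$ on $X=(1-\theta)x+\theta\Delta$, in the norm $\|\cdot\|$. The normal cone of $X$ at $p=(1-\theta)x+\theta z$ is that of $\Delta$ at $z$. The residual is therefore
\begin{equation}\label{eq:res}
R_t(z\mid p)=\min\{\|\nabla H_t(p)-\phi\|_*:\ z\text{ minimizes }\ip\phi\cdot\text{ on }\Delta\}.
\end{equation}
With $\hat\ell_\alpha(p)=\max\{\ell_\alpha(p),\log(\underline y_\alpha/y_\alpha^*)\}$, we have on $\Delta$
\begin{equation}\label{eq:grad}
\big|\log(-\nabla H_t(p)_{k\alpha})+r_{k\alpha}+\hat\ell_\alpha(p)\big|\le2\omega,\qquad
\|\nabla H_{t+1}(p)-\nabla H_t(p)\|_*\le C\nu .
\end{equation}
So within a frame we may apply Lemma~\ref{lem:pg} to the function $H_t$ of its first round, at the cost of errors $C_N\nu$ in the iterates and residuals.

We will use two more estimates for $p,p'\in\Delta$:
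\begin{gather}
\big|(\pi^t(p)-\pi^t(p'))-(\pi(p)-\pi(p'))\big|\le2\omega\|p-p'\|_1,\label{eq:driftpi}\\
D_{H_t}(p,p')\ge\tfrac29|\pi^t(p)-\pi^t(p')|^2\quad\text{if }\|\pi(p)\|_\infty,\|\pi(p')\|_\infty\le\tfrac14.\label{eq:breg}
\end{gather}
The first holds because $|a^t_{k\alpha}-e^{-r_{k\alpha}}|\le2\omega$. In the second, $1+\pi^t$ lies in $[1/2,3/2]$ on the segment from $p$ to $p'$. There the floors are inactive and $-\log$ has second derivative at least $4/9$.

\begin{lemma}\label{lem:res}
Let $R=R_t(z\mid p)$, and suppose that $R,\omega\le1/C$ for a suitable $C$. If $\|\pi(p)\|_\infty\le1/2$, or if $z=p$, then $z$ is $(CR+4\omega)$-consistent with $\ell(p)$.
\end{lemma}

\begin{IEEEproof}
Each user has a link with $r=0$, and $\hat\ell\le\log n$. So its largest entry of $-\nabla H_t(p)$ is at least $1/(2n)$. By \eqref{eq:res}, the entries on its links in $\supp z$ are within $2nR$ of the largest. By \eqref{eq:grad}, $z$ is then $(CR+4\omega)$-consistent with $\hat\ell(p)$.

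If $\|\pi(p)\|_\infty\le1/2$, then $\hat\ell(p)=\ell(p)$. If $z=p$, Lemma~\ref{lem:cut}(c) gives $\min\hat\ell(p)>-\log2$, so again no floor is active.
\end{IEEEproof}

\section{Analysis of a Sweep}\label{app:sweep}

We first choose $N$ as a sufficiently large power of $n$, and put $T=N\eta\ge1$. We then choose $Z$ as a sufficiently large power of $nN$. A scale $\Gamma=2^{-i}$, with $i$ an integer, is \emph{admissible} for the cycle under consideration if
\begin{equation}\label{eq:adm}
\max\{2^{-L},Z\omega\}\le\Gamma\le1/Z .
\end{equation}
The proofs impose finitely many conditions of the form $N\ge C$, which determine $N$. They also impose finitely many of the form $C_N(\sqrt\Gamma\log_2(1/\Gamma)+\omega/\Gamma)\le1$, which determine $Z$. Note that $L\nu\le\omega$.

\begin{proposition}\label{prop:ramp}
Let $\Gamma$ be admissible, and let a ramp start from $x=z$ with $\gap(x)\le\Gamma$. Then every profile transmitted during the ramp has gap at most $C_N\Gamma$, and the ramp ends with residual at most $C\Gamma/\sqrt N$.
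\end{proposition}

The residual is already small when $\theta$ reaches $\Gamma$. The task is to show that the remaining $\log_2(1/\Gamma)$ doublings do not spoil it, although $N$ does not depend on their number.

\begin{IEEEproof}
Number the frames $j=0,\dotsc,L$, so that $\theta_j=2^{j-L}$. Let $(x_j,z_j)$ be the state after frame $j$, and let $x_{-1}=z_{-1}$ be the initial state. Then
\begin{equation}\label{eq:rec}
x_j=(1-\theta_j)x_{j-1}+\theta_jz_j .
\end{equation}
Let $R_j=R_t(z_j\mid x_j)$, where $t$ is the first round of frame $j$. Put $\tau_j=|\pi(x_j)-\pi(x_{j-1})|$, and define $j_0$ by $\theta_{j_0}=\Gamma$.

\emph{Step 1: The frames $j\le j_0$.}
Lemma~\ref{lem:cut}(c) gives $\|\pi(x_{-1})\|_\infty\le4A\Gamma$. Since $\pi$ is affine and $\|\pi\|_\infty\le B$ on $\Delta$, frame $j$ increases $\|\pi\|_\infty$ by at most $\theta_jB$. All profiles of these frames thus have $\|\pi\|_\infty\le6B\Gamma$.

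The feasible set of each such frame has diameter at most $C\Gamma$. Apply \eqref{eq:pg} with $w$ a minimizer on that set. After $m\ge1$ steps of the frame, the residual is at most $C\Gamma/m+C_N\nu$. In particular,
\begin{equation}\label{eq:base}
R_{j_0}\le C\Gamma/N,\qquad\tau_{j_0}\le C\Gamma .
\end{equation}

We now prove by induction, for $j_0\le j\le L$, that
\begin{equation}\label{eq:ind}
R_j\le\Gamma,\qquad z_j\text{ is $\Gamma$-consistent with }\ell(x_j),\qquad\|\pi(x_j)\|_\infty\le12B^2\Gamma .
\end{equation}
For $j=j_0$ this follows from the above and Lemma~\ref{lem:res}. Assume it for $j_0,\dotsc,j$, where $j<L$. The constants below use only \eqref{eq:base} and \eqref{eq:ind}, so they do not grow with $j$.

\emph{Step 2: Rough bounds for frame $j+1$.}
Write $x=x_j$, $z=z_j$ and $\theta=2\theta_j$. Let $t$ be the first round of frame $j+1$, and put $H=H_t$. By Lemma~\ref{lem:cut}(a), $r\le C\Gamma$ on $\supp z$. By \eqref{eq:rec}, $\theta_j\|b\pi(z)\|_1\le C\Gamma$. With \eqref{eq:basic} we obtain
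\begin{equation}\label{eq:kappa}
\tau_j\le C\Gamma,\qquad\theta_j\kappa(z_j)\le\theta_j\|\chi(z_j)\|_1\le C\Gamma .
\end{equation}
The frame starts from
\[
p_0=x+\theta(z-x)=x_j+2(1-\theta_j)(x_j-x_{j-1}),
\]
so $|\pi(p_0)-\pi(x)|\le2\tau_j$. By \eqref{eq:grad}, the gradients at $p_0$ and at $x$ are both within $C\Gamma$ of $-e^{-r}$, in every round. Hence $R_t(z\mid p_0)\le C\Gamma$. By Lemma~\ref{lem:pg}, all iterates of the frame, exact or perturbed, satisfy
\begin{equation}\label{eq:rough}
\text{residual}\le C\Gamma,\qquad\|\pi\|_\infty\le C_N\Gamma\le1/4 .
\end{equation}

\emph{Step 3: A nearby point with almost the same residual.}
Choose $\phi$ such that $z$ minimizes $\ip\phi\cdot$ on $\Delta$ and $\xi=\nabla H(x)-\phi$ has $\|\xi\|_*\le R_j+C_N\nu$. Let $E_0$ be the set of links with $r\le\sqrt\Gamma$, and let $\Delta_0$ be the face of $\Delta$ supported on $E_0$. Then $z\in\Delta_0$. Define
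\[
\zeta(w)=\pi(p_0)-\pi(x)+\theta\,\frac{\chi(w)-\chi(z)}b,\qquad Q(w)=\theta\ip\phi w+\tfrac12|\zeta(w)|^2 ,
\]
and let $w$ minimize $Q$ on $\Delta_0$.

Take $h$ from Lemma~\ref{lem:flow}(a). Since $z+h\in\Delta$, we have $\ip\phi h\ge0$, so $w-h$ is also a minimizer. Replacing $w$ by $w-h$, we may assume that $\theta\|w-z\|\le C|\zeta(w)-\zeta(z)|$.

Every $z'\in\Delta$ with $\supp z'\subseteq\supp z$ minimizes $\ip\phi\cdot$. So $Q(w)\le Q(z')$ implies $|\zeta(w)|\le|\zeta(z')|$. The choice $z'=z$ gives
\begin{equation}\label{eq:near}
|\zeta(w)|\le2\tau_j,\qquad\theta\|w-z\|\le C\tau_j .
\end{equation}
Next let $z'$ attain $\kappa(z)$. Since $b\zeta(z')=\theta\,[\chi(z')+b\pi(z)-\chi(z)-b\pi(x)]$, the bounds \eqref{eq:basic} give
\begin{equation}\label{eq:forced}
|\zeta(w)|\le f_j:=2\theta_j\big(\kappa(z_j)+C\Gamma\big).
\end{equation}

Put $\hat w=(1-\theta)x+\theta w=p_0+\theta(w-z)$ and $\rho_j=\Gamma^{3/2}+\nu+\theta_j\omega$. On $E_0$ we have $1-e^{-r}\le\sqrt\Gamma$. By \eqref{eq:near}, $\pi(\hat w)-\pi(x)$ is therefore within $C\Gamma^{3/2}$ of $\zeta(w)$. Since $\|\hat w-x\|_1\le2\theta B$, estimate \eqref{eq:driftpi} yields
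\begin{equation}\label{eq:linear}
|\pi^t(\hat w)-\pi^t(x)-\zeta(w)|\le C\rho_j .
\end{equation}
The floors are inactive at $x$ and $\hat w$, so
\[
\nabla H(\hat w)_{k\alpha}-\nabla H(x)_{k\alpha}=\frac{a^t_{k\alpha}\,(\pi^t_\alpha(\hat w)-\pi^t_\alpha(x))}{(1+\pi^t_\alpha(\hat w))(1+\pi^t_\alpha(x))}.
\]
On $E_0$, this is within $C\rho_j$ of $\zeta_\alpha(w)$.

Define $\phi'_{k\alpha}=\phi_{k\alpha}+\zeta_\alpha(w)$ on $E_0$, and $\phi'=\nabla H(\hat w)$ off $E_0$. By the optimality conditions for $Q$, the point $w$ minimizes $\ip{\phi'}\cdot$ on $\Delta_0$. Each user has a link with $r=0$, on which $\phi'\le-1+C\Gamma$. Off $E_0$ we have $\phi'\ge-1+\sqrt\Gamma/2-C\Gamma$, which is larger. Hence $w$ minimizes $\ip{\phi'}\cdot$ on all of $\Delta$.

The vector $\nabla H(\hat w)-\phi'$ vanishes off $E_0$ and is within $C\rho_j$ of $\xi$ on $E_0$. Since $\|\cdot\|_*$ is a diagonal norm,
\begin{equation}\label{eq:comp}
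R_t(w\mid\hat w)\le R_j+C_N\rho_j .
\end{equation}

\emph{Step 4: An energy inequality.}
Let $\bar x$ be the result of $N$ exact steps for $H$ from $p_0$. It is within $C_N\nu$ of $x_{j+1}$. By \eqref{eq:driftpi}, \eqref{eq:forced} and \eqref{eq:linear},
\[
\tau_{j+1}\le|\pi^t(\bar x)-\pi^t(\hat w)|+f_j+C_N\rho_j .
\]
Squaring and using \eqref{eq:breg}, we get $2D_H(\bar x,\hat w)\ge\tau_{j+1}^2/7-f_j^2-C_N\rho_j^2$.

Now apply \eqref{eq:pg} with the comparison point $\hat w$, using \eqref{eq:near} and \eqref{eq:comp}. Since $R_j$, $R_{j+1}$ and $\rho_j$ are at most $C\Gamma$, the result is
\begin{equation}\label{eq:energy}
R_{j+1}^2+\frac{\tau_{j+1}^2}{7T}\le R_j^2+\frac{C\tau_j^2}{T^2}+\frac{f_j^2}T+C_N\Gamma\rho_j .
\end{equation}
Take $N$ so large that $C/T\le1/7$ here. Then the energy $R_i^2+\tau_i^2/(7T)$ increases by at most $f_i^2/T+C_N\Gamma\rho_i$ from frame $i$ to frame $i+1$, for each $j_0\le i\le j$.

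To sum these increments, group the indices $i$ with $\kappa(z_i)>0$ by the dyadic interval containing $\kappa(z_i)$. The $\theta_i$ are distinct powers of two. Within one group, $\sum\theta_i\kappa(z_i)$ is therefore at most four times its last term, which is at most $C\Gamma$ by \eqref{eq:kappa}. There are at most $C$ groups by Lemma~\ref{lem:flow}(b). Hence
\[
\sum_if_i\le C\Gamma,\qquad\text{while}\qquad\sum_i\rho_i\le\Gamma^{3/2}\log_2(1/\Gamma)+2\omega .
\]
By the choice of $Z$, we have $C_N\Gamma\sum_i\rho_i\le\Gamma^2/T$. With \eqref{eq:base}, the energy after frame $j+1$ is at most $C\Gamma^2/T$, so
\begin{equation}\label{eq:small}
R_{j+1}\le C\Gamma/\sqrt N .
\end{equation}
For large $N$, this bound, \eqref{eq:rough} and Lemma~\ref{lem:res} give the first two parts of \eqref{eq:ind} for $j+1$.

\emph{Step 5: A maximum principle for the received powers.}
Let $\psi(s)=\Gamma s(2B-s)$, write $b(S)=\sum_{\alpha\in S}b_\alpha$, and put
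\[
\Psi_i=\max_{S,\pm}\Big\{\pm\sum_{\alpha\in S}b_\alpha\pi_\alpha(x_i)-\psi(b(S))\Big\}\ge0 .
\]
Choose a set $S$ and a sign attaining $\Psi_{j+1}$. For $\alpha\in S$ and $\beta\notin S$, comparison with $S\setminus\{\alpha\}$ and $S\cup\{\beta\}$ gives
\[
\pm\pi_\alpha(x_{j+1})\ge\Gamma(2B-2b(S)+b_\alpha),\qquad\pm\pi_\beta(x_{j+1})\le\Gamma(2B-2b(S)-b_\beta).
\]
These bounds differ by at least $2\Gamma$. By \eqref{eq:rough}, the vector $\ell=\ell(x_{j+1})$ thus satisfies $\pm(\ell_\alpha-\ell_\beta)>\Gamma$. Lemma~\ref{lem:cut}(b), applied to $S$ or its complement, gives $\pm\sum_{\alpha\in S}\chi_\alpha(z_{j+1})\le0$. From \eqref{eq:basic}, \eqref{eq:rec} and $\psi(b(S))\ge0$ we conclude that
\[
\Psi_{j+1}\le\Psi_j+\theta\ip r{z_{j+1}} .
\]

By Lemma~\ref{lem:cut}(a) and \eqref{eq:basic},
\[
\ip r{z_{j+1}}\le B\Gamma+\|\ell\|_\infty\big(\|b\pi(z_{j+1})\|_1+\ip r{z_{j+1}}\big).
\]
Both $\|\ell\|_\infty$ and $\theta\|b\pi(z_{j+1})\|_1$ are at most $C_N\Gamma\le1/2$, by \eqref{eq:rough} and \eqref{eq:rec}. So $\theta\ip r{z_{j+1}}\le2\theta B\Gamma+C_N\Gamma^2$. Summing over the frames, and starting from $\Psi_{j_0}\le6B^2\Gamma$, we get
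\[
\Psi_{j+1}\le6B^2\Gamma+4B\Gamma+C_N\Gamma^2\log_2(1/\Gamma)\le11B^2\Gamma .
\]
Since $\psi\le B^2\Gamma$, singleton sets give $\|\pi(x_{j+1})\|_\infty\le12B^2\Gamma$. This completes the induction, and \eqref{eq:small} for the last frame is the required bound on the residual.

\emph{Step 6: The transmitted profiles.}
By Steps 1 and 2, every profile of the ramp has $\|\ell\|_\infty\le C_N\Gamma$, and the residual after every update is at most $C\Gamma$. By Lemmas~\ref{lem:res} and~\ref{lem:cut}(a), every value taken by $z$ is supported on links with $r\le C_N\Gamma$. The same holds for $x_{-1}$. Each transmitted profile is a convex combination of these points, so \eqref{eq:gapbound} bounds its gap by $C_N\Gamma$.
\end{IEEEproof}

A ramp gains only a fixed factor, and it takes $L+1$ frames. Fortunately, ramps are needed at only a few scales. Call $\Gamma$ \emph{regular} if no link has $\Gamma/N<r_{k\alpha}\le4A\Gamma$. Each link makes at most $\lceil\log_2(4AN)\rceil+1$ dyadic scales irregular. We set
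\[
W=n^2\big(\lceil\log_2(4nN)\rceil+1\big)+1 ,
\]
so that fewer than $W$ dyadic scales are irregular.

\begin{proposition}\label{prop:plateau}
Let $\Gamma$ be admissible and regular. A plateau frame that starts from $x$ with $\gap(x)\le\Gamma$ ends with residual at most $C\Gamma/N$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:cut}(c) and regularity, $r\le\Gamma/N$ on $\supp x$, and $\|\chi(x)\|_1\le C\Gamma$. Apply Lemma~\ref{lem:flow}(a) to $x$ and $q$. It gives $w\in\Delta$ with $\chi(w)=0$, $\|w-x\|\le C\Gamma$, and $r\le\Gamma/N$ on $\supp w$. By \eqref{eq:basic}, $\|\pi(w)\|_\infty\le B\Gamma/N$.

Let $\phi=-1$ on the links with $r\le\Gamma/N$, and $\phi=-e^{-r}$ on the others. Then $w$ minimizes $\ip\phi\cdot$ on $\Delta$. By \eqref{eq:grad}, $\|\nabla H_t(w)-\phi\|_*\le C\Gamma/N$. Now apply Lemma~\ref{lem:pg} with the comparison point $w$.
\end{IEEEproof}

\section{Tracking and Convergence Speed}\label{app:main}

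\begin{proposition}\label{prop:cycle}
Let $\Gamma_1\le\Gamma_0$ be admissible scales. If a cycle starts with gap at most $\Gamma_0$, then all its transmitted profiles have gap at most $C_N\Gamma_0$, and it ends with gap at most $\Gamma_1/2$.
\end{proposition}

\begin{IEEEproof}
The calibration is sound because $\Gamma_0\le1/(4A)$. On a plateau, Lemma~\ref{lem:pg} and \eqref{eq:grad} show that the residual grows by at most $C\nu$ per round, and hence by at most $C\omega$ in total. Suppose that Proposition~\ref{prop:ramp} or~\ref{prop:plateau} has just been applied at scale $\Gamma$. By Lemma~\ref{lem:res}, the gap is then at most $C\Gamma/\sqrt N+C\omega\le\Gamma/2$ until the end of the sweep.

Consider a sweep that starts with gap at most a dyadic scale $\Gamma\in[\Gamma_1,\Gamma_0]$. Apply Proposition~\ref{prop:ramp} at scale $\Gamma$. Then apply Proposition~\ref{prop:plateau} in successive frames at the scales $\Gamma/2,\Gamma/4,\dotsc$, for as long as these are regular and at least $\Gamma_1$. This takes at most $L$ frames.

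The sweep thus ends with gap at most $\Gamma_1/2$, or with gap at most some irregular scale $\Gamma'\in[\Gamma_1,\Gamma/2]$. In the first case, we treat all later sweeps with $\Gamma=\Gamma_1$, and they end in the first case too. In the second case, we continue with $\Gamma=\Gamma'$. The scales $\Gamma'$ strictly decrease, so the second case occurs fewer than $W$ times.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:track}]
Let $\Gamma_0$ be the largest power of two not exceeding $1/Z$. In the start-up phase, apply Lemma~\ref{lem:pg} to $H_0$, with $w$ a minimizer on $\Delta$. The gradient errors are at most $CJN\nu$, so the final residual is at most $C/(JN)+C(JN)^2\nu$. Take $J=\lceil CZ\rceil$ with a suitable $C$, and then take $c$ large. Since $\nu\le n^{-c}$, Lemma~\ref{lem:res} shows that the first cycle starts with gap at most $\Gamma_0$ under its own reference gains.

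Each cycle has $\omega=(2L+1)NW\nu$. Let $\Gamma_1$ be the smallest power of two that is at least $\max\{2^{-L},Z\omega\}$. Then
\[
\Gamma_1\le6ZNW\,(2^{-L}+L\nu).
\]
The numbers $N,Z,W,J$ are bounded by polynomials in $n$. For large $c$, the hypothesis of the theorem therefore gives $\Gamma_1\le\Gamma_0$, and both scales are admissible.

By Proposition~\ref{prop:cycle}, the first cycle ends with gap at most $\Gamma_1/2$. Under the reference gains of the next cycle, this gap is at most $\Gamma_1/2+4\omega\le\Gamma_1$. By induction, Proposition~\ref{prop:cycle} applies to every later cycle with both scales equal to $\Gamma_1$. Hence $\gap_t(p(t))\le C_N\Gamma_1+4\omega$ for all $t\ge JN+(2L+1)NW$. Enlarging $c$ proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:static}]
Here $\omega=0$, and the start-up phase is as above. Let $L_m$ be the depth of cycle $m$. By Proposition~\ref{prop:cycle} and induction, cycle $m$ ends with gap at most $2^{-L_m}$, and all later profiles have gap at most $C_N2^{-L_m}$. Cycle $m$ ends by round $JN+6NWL_m$. Taking the first $m$ with $C_N2^{-L_m}\le\eps$ proves the first claim.

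Once $4A\gap(p)$ is smaller than every positive $r_{k\alpha}$, Lemma~\ref{lem:cut}(c) gives $r=0$ on $\supp p$. Lemma~\ref{lem:flow}(a), applied to $p$ and $q$, then yields $w\in\Delta$ with $\chi(w)=0$, $r=0$ on $\supp w$, and $\|w-p\|_1\le C\gap(p)$. Such a point has $\pi(w)=0$ and gap zero, so it is an equilibrium. Returning to the original units costs the factor $1/\min_k\lambda_k$, which affects only the prefactor.
\end{IEEEproof}

\end{document}
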